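# The lowest possible ramp of the dissipative spectral form factor for additively deformed elliptic Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissipative spectral form factor (DSFF) of the elliptic Ginibre unitary ensemble (eGinUE) is known in closed form. We prove that its ramp solves an extremal problem. Add any independent complex matrix to a $D\times D$ eGinUE matrix. The ramp, meaning the DSFF without its disconnected part, cannot fall below the undeformed one by more than an additive $o(1)$ as $D\to\infty$. The error is uniform in the deformation, the complex time and the non-Hermiticity parameter, including the Hermitian endpoint. The Gaussian factor of the eGinUE formula gives a lower bound with no error for every $D$. For large $D$, every deformation reaches the plateau by $1+o(1)$ times the Heisenberg time inherited from the Gaussian unitary ensemble. At weak non-Hermiticity, attaining the bound at a single time of order $D$ inside the ramp forces the spectrum to approach a translated semicircle law. The proof rests on a sharp inequality for planar Coulomb fields, whose extremal configuration is a pair of overlapping discs.

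---

*Introduction.—* The ramp of the spectral form factor measures spectral rigidity: the lower the ramp, the less the level density fluctuates [1]. Brézin and Hikami computed it for the Gaussian unitary ensemble (GUE) [2,3]. Its analogue for complex spectra is the dissipative spectral form factor (DSFF) of Li, Prosen and Chan [4], with a precursor in the work of Fyodorov, Khoruzhenko and Sommers [5]. For the elliptic Ginibre unitary ensemble (eGinUE), Sen, Kumar, Sarkar and Kulkarni [6] found an exact scaling relation, which expresses the DSFF through the GUE result and a Gaussian factor. They deduced ramp profiles and Heisenberg times across the Ginibre–GUE crossover. Akemann, Byun and Oh [7] then proved precise asymptotics in all regimes of non-Hermiticity.

Beyond these solvable ensembles, the form factor has been computed rigorously for Wigner matrices at times $t\ll D^{5/11}$ [8], and for matrices with independent entries at times $|T|\ll D^{2/7}$ [9]. Here $D$ is the dimension. Correlation functions are available for special deformations of the GUE, such as a Hermitian source [2] or an anti-Hermitian part of finite rank [10]. The general inequalities of Ref. [11] constrain the decay that precedes the ramp.

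We ask how far the ramp of Ref. [6] can be lowered, and its Heisenberg time postponed, by adding a matrix of our choice. To leading order, neither is possible. The added matrix may be non-normal, of full rank and of arbitrary norm, and no limiting spectral density is assumed. To our knowledge this extremal property is new even for the GUE with a Hermitian source.

*Dissipative spectral form factor (DSFF).—* For eigenvalues $z_1,\dots,z_D$ and complex time $T=t+is$, put

$$
Z=\sum_{j=1}^D e^{i\,\mathrm{Re}(\bar Tz_j)},\qquad 
\mathcal F=\frac{\mathbb E|Z|^2}{D},\qquad 
K=\frac{\mathbb E|Z-\mathbb EZ|^2}{D}. \tag{1}
$$

The DSFF is $\mathcal F$, and we call $K$ its ramp. In the notation of Ref. [6], $K=1-\mathcal F_{\rm conn}$ and $\mathcal F=K+\mathcal F_{\rm dis}$. Since $\mathcal F_{\rm dis}\ge0$, a lower bound on $K$ is also a lower bound on $\mathcal F$. The spectrum is not unfolded.

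*Deformed elliptic Ginibre unitary ensemble.—* Let $\mathbf S_1,\mathbf S_2$ be independent GUE matrices with density proportional to $e^{-D\,\mathrm{tr}\,\mathbf S^2/2}$. For $0\le\tau\le1$, the eGinUE matrix is

$$
\mathbf H=\sqrt{\tfrac{1+\tau}{2}}\,\mathbf S_1+i\sqrt{\tfrac{1-\tau}{2}}\,\mathbf S_2 .
$$

A *deformation* is any complex $D\times D$ matrix $\mathbf B$ that is deterministic, or random and independent of $\mathbf H$. We write $\mathcal F_{\mathbf B}$ and $K_{\mathbf B}$ for the quantities (1) of $\mathbf H+\mathbf B$.

Time enters our bounds through

$$
\kappa=\frac{(1-\tau^2)|T|^2}{4D},\qquad 
\ell=\frac{|T+\tau\bar T|}{2D}=\frac{\eta|T|}{D}, \tag{2}
$$

where $\eta$ is the angular factor of Ref. [6]. Let $r(\ell)$ be the fraction of the unit disc $\mathbb D$ covered by a copy shifted by $\ell$:

$$
r(\ell)=\frac2\pi\arccos\frac\ell2-\frac{\ell\sqrt{4-\ell^2}}{2\pi}\quad(\ell\le2),\qquad r(\ell)=0\quad(\ell\ge2). \tag{3}
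$$

The large-$D$ formula of Ref. [6] is $K_{\mathbf 0}\approx1-e^{-\kappa}r(\ell)$.

*Calculations and results.—* Our main result is that this curve is the lower envelope over all deformations.

**Theorem 1.** *There is a sequence $\varepsilon_D\to0$, depending only on $D$, such that for every $\tau\in[0,1]$, every $T\in\mathbb C$ and every deformation $\mathbf B$,*

$$
K_{\mathbf B}(T)\ \ge\ 1-e^{-\kappa}\min\{1,\ r(\ell)+\varepsilon_D\}. \tag{4}
$$

*Conversely, $K_{\mathbf 0}(T)\le1-e^{-\kappa}\,(r(\ell)-\varepsilon_D)$. In particular,*

$$
0\le K_{\mathbf 0}(T)-\inf_{\mathbf B}K_{\mathbf B}(T)\le2\varepsilon_De^{-\kappa}.
$$

After the end of the ramp we obtain a two-sided estimate for the whole DSFF.

**Theorem 2.** *There is an absolute constant $D_0$ such that for $D\ge D_0$, every $\tau\in[0,1]$ and every deformation $\mathbf B$,*

$$
|\mathcal F_{\mathbf B}(T)-1|\le e^{-\sqrt D}\qquad\text{whenever }\ \ell>2+2D^{-1/8}. \tag{5}
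$$

In the crossover window, equality at one time determines the global spectrum.

**Theorem 3.** *Let $\tau,T,\mathbf B$ depend on $D$, with $\kappa$ bounded and $\ell\to\ell_0\in(0,2)$. These conditions imply $1-\tau=O(1/D)$. Suppose that $K_{\mathbf B}(T)-K_{\mathbf 0}(T)\to0$. Then the bounded-Lipschitz distance from the empirical spectral measure of $\mathbf H+\mathbf B$ to the set of complex translates of the semicircle law on $[-2,2]$ tends to zero in probability.*

Complete proofs are in the Supplemental Material. They have three steps.

First, we condition on $\mathbf B$ and on the Schur basis. The eigenvalues become a Coulomb gas in which particle $j$ has its own trap, centred at a point $b_j$. A scaling relation survives: the conditional ramp equals

$$
1-e^{-\kappa}+e^{-\kappa}V. \tag{6}
$$

Here $V\ge0$ is the variance per particle of a sum of magnetic translations of length $\ell$, in a state that depends on the $b_j$ but not otherwise on $\tau$. At $\tau=0$, Eq. (6) is the decomposition of Girvin, MacDonald and Platzman [12].

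Second, each particle is confined to a convex region, which may be a thin sliver. A translation that moves a particle out of its region produces an essentially orthogonal state. Hence $1-V$ is bounded by the fraction of particles that can be shifted by $\ell$ and remain in their own regions. When all traps coincide, every region is approximately the unit disc and this fraction is $r(\ell)$.

Third, no arrangement of traps gives a larger fraction. This is the main step. We show that the law of the Coulomb field felt by a particle is dominated, in the subharmonic order, by the uniform law on the disc. We then construct a subharmonic test function for which this comparison gives exactly $r(\ell)$. The closest earlier statements that we know are the density bounds of Lieb, Rougerie and Yngvason [13], the pointwise field bound of Ahlfors and Beurling [14], and its $L^2$ counterpart [15].

*Applications and examples.—* Two of the Heisenberg time estimates of Ref. [6] become bounds for all deformations. By Eq. (4), $\mathcal F_{\mathbf B}\ge1-e^{-4}$ once $|T|\ge4\sqrt{D/(1-\tau^2)}$, in every dimension. By Eq. (5), the plateau is reached by the time $(1+o(1))\,2D/\eta$. The case $\tau=1$, $\mathbf B=\mathbf 0$ shows that the constant $2$ is optimal.

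Taking $\tau=1$ and $\mathbf B=\mathbf H_0-i\boldsymbol\Gamma$ covers effective Hamiltonians of open chaotic systems with any number of decay channels. Noise of strength $v$ is covered by replacing $T$ with $vT$ in Eq. (2).

The following examples mark the limits of the theorems. Let $\mathbf B=L\,\mathrm{diag}(1,\dots,D)$ and send $L\to\infty$ at fixed $D$. First-order perturbation theory gives $z_j-Lj-\mathbf H_{jj}\to0$, and therefore

$$
K_{\mathbf B}\to1-e^{-\kappa-D\ell^2}.
$$

At $\tau=1$ this saturates on the time scale $\sqrt D$, so Eq. (4) has no matching upper bound.

Now replace the real parts of the $\mathbf H_{jj}$ by independent signs $\pm\sigma$, with $\sigma^2=(1+\tau)/(2D)$. All covariances are unchanged. Yet the same limit gives $K_{\mathbf B}\to0$ at each of the times $T=n\pi/\sigma$, $n\in\mathbb N$. Thus the Gaussian assumption cannot be replaced by matching second moments.

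*Discussion.—* The eGinUE is asymptotically the most rigid of all its additive deformations, as measured by the DSFF, throughout the Ginibre–GUE crossover. The profile $r(\ell)$ appears here as the sharp constant in a geometric inequality.

The sequence $\varepsilon_D$ comes from a compactness argument, and we have no rate for it. Consequently Eq. (4) controls the linear, GUE-like part of the ramp only at times of order $D$. The quadratic part is controlled at all times by the exact bound $K_{\mathbf B}\ge1-e^{-\kappa}$. We do not know whether $K_{\mathbf B}\ge K_{\mathbf 0}$ holds exactly for every $D$.

---

# Supplemental Material

Section I derives the conditional scaling relation. Section II analyses the Coulomb gas with individual traps, Sec. III proves the overlap inequality, and Sec. IV deduces Theorems 1–3.

We identify $\mathbb C$ with $\mathbb R^2$. The Laplacian is $\nabla^2$, the Vandermonde determinant is $\Delta(z)=\prod_{j<l}(z_l-z_j)$, and $B(p,L)$ is the disc with centre $p$ and radius $L$. For measures $\sigma,\sigma'$ we set

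$$
u_\sigma(z)=\int\log|z-z'|^2\,d\sigma(z'),\qquad 
I(\sigma,\sigma')=-\iint\log|z-z'|\,d\sigma\,d\sigma',\qquad I(\sigma)=I(\sigma,\sigma).
$$

Thus $\nabla^2u_\sigma=4\pi\sigma$. We use three standard results from Ref. [17].

* **Frostman conditions** (Theorem I.1.3). Let $W:\mathbb C\to(-\infty,\infty]$ be lower semicontinuous and finite almost everywhere, with $W-\log|z|^2\to\infty$ at infinity. The probability measure minimizing $I(\sigma)+\int W d\sigma$ has compact support. For some constant $c$, it satisfies $W-u_\sigma\ge c$ almost everywhere and $W-u_\sigma\le c$ on its support.
* **Continuity principle** (Theorem II.3.5). If $\sigma\ge0$ has compact support and the restriction of $u_\sigma$ to that support is continuous, then $u_\sigma$ is continuous on $\mathbb C$.
* **Domination principle** (Theorem II.3.2). Let $\sigma,\sigma'\ge0$ have compact support and equal mass, with $I(\sigma)<\infty$. If $u_\sigma\ge u_{\sigma'}$ holds $\sigma$-almost everywhere, then it holds everywhere.

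## I. Scaling relation for the deformed eGinUE

In this section $\tau<1$. For $b\in\mathbb C^D$, let $\mathbb P_{b,\tau}$ be the probability measure on $\mathbb C^D$ with density proportional to

$$
|\Delta(z)|^2\prod_{j=1}^D\exp\Big[-\frac{D\,(\mathrm{Re}(z_j-b_j))^2}{1+\tau}-\frac{D\,(\mathrm{Im}(z_j-b_j))^2}{1-\tau}\Big]. \tag{S1}
$$

**Lemma 1.** *The eigenvalue law of $\mathbf H+\mathbf B$ is a mixture of the laws $\mathbb P_{b,\tau}$, with labels forgotten.*

*Proof.* Condition on $\mathbf B$. The density of $\mathbf H$ is proportional to

$$
\exp\Big[-\frac{D}{1-\tau^2}\big(\mathrm{tr}\,\mathbf H\mathbf H^\dagger-\tau\,\mathrm{Re}\,\mathrm{tr}\,\mathbf H^2\big)\Big].
$$

Use the Schur decomposition $\mathbf H+\mathbf B=\mathbf U(\mathrm{diag}\,z+\mathbf N)\mathbf U^\dagger$, with $\mathbf N$ strictly upper triangular. Its Jacobian is a constant times $|\Delta(z)|^2$ [5].

The exponent is unitarily invariant. It is a sum of terms involving either one diagonal entry or one pair of transposed off-diagonal entries. The diagonal terms give (S1) with $b_j=(\mathbf U^\dagger\mathbf B\mathbf U)_{jj}$. Integrating the others over $\mathbf N$ gives a positive weight that depends on $\mathbf U$ but not on $z$. ∎

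Let $\psi\in L^2(\mathbb C^D)$ be the unit vector proportional to $\Delta(z)\,e^{-D\sum_j|z_j-b_j|^2/2}$. Then $|\psi|^2$ is the density of $\mathbb P_{b,0}$. For $\omega\in\mathbb C^D$, define the unitary magnetic translation

$$
(M(\omega)\psi)(z)=e^{-iD\,\mathrm{Im}\sum_j\bar\omega_j(z_j-b_j)}\,\psi(z+\omega).
$$

Translations of different coordinates commute, and $M(-\omega)=M(\omega)^{-1}$.

**Lemma 2.** *For $k\in\mathbb C^D$ and $\omega=i(k+\tau\bar k)/(2D)$,*

$$
\mathbb E_{b,\tau}\,e^{i\,\mathrm{Re}\sum_j\bar k_j(z_j-b_j)}=e^{-(1-\tau^2)|k|^2/(8D)}\,\langle\psi,M(\omega)\psi\rangle. \tag{S2}
$$

*Proof.* Let $\xi_j$ be independent centred complex Gaussians with $\mathbb E|\xi_j|^2=1/D$ and $\mathbb E\xi_j^2=\tau/D$. Set

$$
C(\omega)=\mathbb E\big[\Delta(b+\xi+\omega)\,\overline{\Delta(b+\xi-\omega)}\big].
$$

By Wick's theorem, this expectation is obtained by applying

$$
\exp\Big[\frac1D\sum_j\partial_j\bar\partial_j+\frac{\tau}{2D}\sum_j(\partial_j^2+\bar\partial_j^2)\Big]
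$$

and setting $\xi=0$. The polynomial $\sum_j\partial_j^2\Delta$ is antisymmetric and has lower degree than $\Delta$, so it vanishes. Hence $C(\omega)$ does not depend on $\tau$. (Hall and Ho [16] also use heat operators to compare different values of $\tau$.)

For a complex linear combination $\Lambda$ of the $\xi_j,\bar\xi_j$ and a polynomial $F$,

$$
\mathbb E[F(\xi,\bar\xi)e^{\Lambda}]=e^{\mathbb E\Lambda^2/2}\,\mathbb E F\big(\xi+\mathbb E[\xi\Lambda],\ \bar\xi+\mathbb E[\bar\xi\Lambda]\big).
$$

For $\Lambda=i\,\mathrm{Re}\sum_j\bar k_j\xi_j$, the two shifts are $\omega$ and $-\bar\omega$, and

$$
\tfrac12\mathbb E\Lambda^2=-\frac{(1-\tau^2)|k|^2}{8D}-\frac{D|\omega|^2}{2}.
$$

So the left side of (S2) is $e^{\mathbb E\Lambda^2/2}C(\omega)/C(0)$.

On the right side, with $\xi$ distributed as at $\tau=0$,

$$
\langle\psi,M(\omega)\psi\rangle=\frac{e^{-D|\omega|^2/2}}{C(0)}\,\mathbb E\big[\Delta(b+\xi+\omega)\overline{\Delta(b+\xi)}\,e^{-D\sum_j\bar\omega_j\xi_j}\big]=e^{-D|\omega|^2/2}\,\frac{C(\omega)}{C(0)},
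$$

by the same shift formula. ∎

Put $w=i(T+\tau\bar T)/(2D)$, so that $|w|=\ell$. With $e_j$ the coordinate vectors, define

$$
M_j=e^{i\,\mathrm{Re}(\bar Tb_j)}M(we_j),\qquad O=\sum_jM_j,\qquad 
V=\frac1D\big\|(O-\langle\psi,O\psi\rangle)\psi\big\|^2 .
$$

Applying Lemma 2 with $k=Te_j$ and $k=T(e_j-e_l)$ gives

$$
\mathbb E_{b,\tau}Z=e^{-\kappa/2}\langle\psi,O\psi\rangle,\qquad 
\mathbb E_{b,\tau}|Z|^2=D+e^{-\kappa}\sum_{j\ne l}\langle M_l\psi,M_j\psi\rangle. \tag{S3}
$$

The last sum equals $\|O\psi\|^2-D$, which proves Eq. (6). The variance of a mixture is at least the mean of the variances. Therefore

$$
K_{\mathbf B}\ge1-e^{-\kappa}\,\mathbb E(1-V), \tag{S4}
$$

where the expectation is over the mixing law of $b$.

## II. Coulomb gas with individual traps

All estimates in this section are uniform in $b\in\mathbb C^D$. We first recall the Ahlfors–Beurling inequality [14] and its case of equality.

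**Lemma 3.** *If $0\le\rho\le1/\pi$ and $\int\rho=m$, then $\big|\int\rho(z')(z-z')^{-1}d^2z'\big|\le\sqrt m$. If $m=1$ and the supremum over $z$ tends to $1$ along a sequence of densities, then suitable translates of these densities converge in $L^1$ to $\mathbf 1_{\mathbb D}/\pi$.*

*Proof.* After scaling, translating and rotating, it suffices to consider $\int\rho\,\mathrm{Re}(1/z)$ with $m=1$. The set $\{\mathrm{Re}(1/z)>1/2\}$ is the disc $B(1,1)$, so

$$
1-\int\rho\,\mathrm{Re}\frac1z=\int\Big|\mathrm{Re}\frac1z-\frac12\Big|\,\Big|\frac{\mathbf 1_{B(1,1)}}{\pi}-\rho\Big|\ \ge0 .
$$

The second claim follows because $\{|\mathrm{Re}(1/z)-1/2|<\epsilon\}$ has area $O(\epsilon)$. ∎

### A. Equilibrium measure and convexity

Let $\mathcal M$ be the class of compactly supported probability measures $\mu$ for which $Q=|z|^2-u_\mu$ is finite and convex on $\mathbb C$. For $\mu\in\mathcal M$, define

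$$
\zeta(z)=\tfrac12\nabla u_\mu(z)=\int\frac{d\mu(z')}{\bar z-\bar z'},\qquad \beta(z)=\tfrac12\nabla Q(z)=z-\zeta(z).
$$

Since $0\le\nabla^2Q=4-4\pi\mu$, the measure $\mu$ has a density $\rho\le1/\pi$, and the Hessian of $Q$ lies between $0$ and $4$. Hence $\beta$ is $2$-Lipschitz and $\zeta$ is $1$-Lipschitz. Also $\mathrm{div}\,\zeta=2\pi\rho$, and $|\zeta|\le1$ by Lemma 3.

**Lemma 4.** *For every $b$ there are probability measures $\mu_j$ and constants $c_j$ such that $\mu=D^{-1}\sum_j\mu_j\in\mathcal M$, and*

$$
\Phi_j(z)=|z-b_j|^2-u_\mu(z)-c_j
$$

*is nonnegative and vanishes on $\mathrm{supp}\,\mu_j$. Moreover,*

$$
\Phi_j(z)\ge(|z-b_j|-1)_+^2,\qquad |\beta(z)-b_j|^2\le2\Phi_j(z),\qquad \int e^{-\Phi_j}\le12. \tag{S5}
$$

*Proof.* Minimize $I(\mu)+D^{-1}\sum_j\int|z-b_j|^2d\mu_j$ over all $D$-tuples of probability measures. The bound $\log|z-z'|\le\log(1+|z|)+\log(1+|z'|)$ shows that the functional is lower semicontinuous with tight sublevel sets. So a minimizer exists.

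With the other measures fixed, $\mu_j$ solves the Frostman problem for $W=D|z-b_j|^2-\sum_{l\ne j}u_{\mu_l}$. Thus it has compact support and, for a suitable $c_j$, we have $\Phi_j\ge0$ almost everywhere and $\Phi_j\le0$ on $\mathrm{supp}\,\mu_j$. The sub-mean-value inequality for $u_\mu$ extends $\Phi_j\ge0$ to every point. On $\mathrm{supp}\,\mu$ we now have $u_\mu=\min_j(|z-b_j|^2-c_j)$, so $u_\mu$ is continuous on $\mathbb C$.

For convexity we apply the maximum principle to second differences, as in Ref. [18]. Fix $a\in\mathbb C$ and consider

$$
u_\mu(z+a)+u_\mu(z-a)-2u_\mu(z).
$$

This function is continuous, is subharmonic off $\mathrm{supp}\,\mu$, and tends to zero at infinity. On $\mathrm{supp}\,\mu_j$ it equals $2|a|^2-\Phi_j(z+a)-\Phi_j(z-a)\le2|a|^2$. It is therefore at most $2|a|^2$ everywhere, which means that $Q$ is convex.

Finally, $\nabla\Phi_j=2(z-b_j-\zeta)=2(\beta-b_j)$. The radial derivative of $\Phi_j$ about $b_j$ is thus at least $2(|z-b_j|-1)$, which gives the first bound in (S5). The second follows from

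$$
0\le\Phi_j\big(z-\tfrac14\nabla\Phi_j(z)\big)\le\Phi_j(z)-\tfrac18|\nabla\Phi_j(z)|^2 .
$$

The third follows from the first, since $2\pi+\pi^{3/2}<12$. ∎

### B. Concentration and confinement

Let $\sigma_j$ be the uniform probability measure on the circle of radius $1/D$ about $z_j$. Set

$$
\nu=\frac1D\sum_j\sigma_j,\qquad S_j=\{\Phi_j\le D^{-1/4}\}.
$$

**Lemma 5.** *For $D$ larger than an absolute constant, the following hold under $\mathbb P_{b,0}$.*

*(i) With probability at least $1-D^{-D}$, we have $\|\nabla u_{\nu-\mu}\|_2^2\le32\pi\log D/D$. On this event, every compactly supported Lipschitz function $f$ satisfies*

$$
\Big|\int f\,d(\nu-\mu)\Big|\le\|\nabla f\|_2\sqrt{\log D/D}. \tag{S6}
$$

*(ii) The probability $p$ that $z_j\notin S_j$ for some $j$ is at most $e^{-D^{3/4}/3}$.*

*Proof.* (i) We use the standard splitting and smearing of the Coulomb energy [19]. The density of $\mathbb P_{b,0}$ is $\mathcal Z^{-1}\exp[-\mathcal E-D\sum_j\Phi_j(z_j)]$, where

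$$
\mathcal E=-\sum_{j\ne l}\log|z_j-z_l|+D\sum_ju_\mu(z_j)+D^2I(\mu).
$$

Under $\mu_1\otimes\dots\otimes\mu_D$, every $\Phi_j(z_j)$ vanishes and the mean of $\mathcal E$ is $-\sum_jI(\mu_j)$. This is at most $D\log2$, because each support has diameter at most $2$ by (S5). Each $\mu_j$ has density at most $D/\pi$. Jensen's inequality therefore gives $\mathcal Z\ge(\pi/2D)^D\ge D^{-D}$.

Next, $I(\sigma_j)=\log D$. Since $-\log|z|$ and $u_\mu-|z|^2$ are superharmonic,

$$
I(\sigma_j,\sigma_l)\le-\log|z_j-z_l|,\qquad \int u_\mu\,d\sigma_j\le u_\mu(z_j)+D^{-2}.
$$

Summing gives $D^2I(\nu-\mu)\le\mathcal E+D\log D+1$. Together with (S5), this yields

$$
\mathbb P_{b,0}\big(I(\nu-\mu)>4\log D/D\big)\le D^D\,e^{1-3D\log D}\,12^D\le D^{-D}.
$$

Part (i) follows from $8\pi I(\nu-\mu)=\|\nabla u_{\nu-\mu}\|_2^2$ and $4\pi\int f\,d(\nu-\mu)=-\int\nabla f\cdot\nabla u_{\nu-\mu}$.

(ii) Fix $j$ and condition on the other particles. The density of $z_j$ is proportional to $e^{D(g-\Phi_j)}$, where

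$$
g(z)=\frac1D\sum_{l\ne j}\log|z-z_l|^2-u_\mu(z).
$$

Put $\varrho=D^{-1/6}$, and let a subscript $\varrho$ denote averaging over discs of radius $\varrho$. On the event in (i), the Cauchy–Schwarz inequality gives

$$
|\nabla(u_{\nu-\mu})_\varrho|\le\sqrt{32\log D}\;D^{-1/3}.
$$

The field $\nabla(\log|z|^2)_\varrho=2z/\max(|z|,\varrho)^2$ is bounded by $2/\varrho$ and is $2/\varrho^2$-Lipschitz. So removing particle $j$ and undoing the smearing change the gradient by $O(D^{-2/3})$. Hence the event $\|\nabla g_\varrho\|_\infty\le D^{-3/10}$ has probability at least $1-D^{-D}$. It depends only on the other particles, and we assume that it holds.

Choose $z_0\in\mathrm{supp}\,\mu_j$. Since $g+|z|^2$ is subharmonic,

$$
g(z)\le g_\varrho(z)+\varrho^2\le g_\varrho(z_0)+D^{-3/10}|z-z_0|+\varrho^2 .
$$

Since $\Phi_j-|z|^2$ is superharmonic, $(\Phi_j)_\varrho(z_0)\le\varrho^2$. Jensen's inequality on $B(z_0,\varrho)$ then gives

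$$
\int e^{D(g-\Phi_j)}\ge\pi\varrho^2\,e^{D(g_\varrho(z_0)-\varrho^2)}.
$$

By (S5), $|z-z_0|\le3+\Phi_j(z)$. The conditional density is therefore at most

$$
\frac{1}{\pi\varrho^2}\exp\Big(D\big[2\varrho^2+D^{-3/10}(3+\Phi_j)-\Phi_j\big]\Big).
$$

Outside $S_j$ and for large $D$, this is at most $e^{-D\Phi_j/2}/(\pi\varrho^2)$. Integrating with (S5), we obtain

$$
\mathbb P_{b,0}(z_j\notin S_j)\le D^{-D}+4D^{1/3}e^{-(D/2-1)D^{-1/4}}.
$$

A union bound over $j$ completes the proof. ∎

## III. A sharp overlap inequality

For $\mu\in\mathcal M$, define

$$
E_\delta(w)=\{z:\ |\beta(z)-\beta(z-w)|\le\delta\}.
$$

When $\mu$ is uniform on $\mathbb D$, $\mu(E_0(w))=r(|w|)$. This is the largest possible value.

**Proposition 6.** *Let $\mu_n\in\mathcal M$, $\delta_n\to0$ and $|w_n|\to\ell\in(0,2]$. Let $E_n$ be the set $E_{\delta_n}(w_n)$ associated with $\mu_n$.*

*(i) For large $n$, the sets $E_n$ are compact and have uniformly bounded area.*

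*(ii) $\limsup_n\mu_n(E_n)\le r(\ell)$.*

*(iii) If $\ell<2$ and $\mu_n(E_n)\to r(\ell)$, then $\sup|\zeta_n|\to1$.*

### A. Distribution of the Coulomb field

**Lemma 7.** *Let $\mu\in\mathcal M$ with $|\zeta|\le a\le1$. If $h$ is continuous and subharmonic near $\overline{\mathbb D}$, then*

$$
\int h(\zeta)\,d\mu\le\frac1\pi\int_{\mathbb D}h-\frac1{4\pi}\int_{a<|y|<1}\big(|y|^2-1-\log|y|^2\big)\,\nabla^2h(dy). \tag{S7}
$$

*The last integral is nonnegative.*

*Proof.* Let $m$ be the image of $\mu$ under $\zeta$, and let $m_0=\mathbf 1_{\mathbb D}/\pi$. Since $\zeta\to0$ at infinity, $\mathcal R=\zeta(\mathbb C)\cup\{0\}$ is a compact subset of $\overline{\mathbb D}$.

*Step 1: $m\ge\mathbf 1_{\mathcal R}/\pi$.* The derivative of $\zeta$ is a symmetric matrix with trace $2\pi\rho$. So its determinant satisfies

$$
J\le(\pi\rho)^2\le\pi\rho .
$$

Let $n_\pm(y)$ count the preimages of $y$ at which $\pm J>0$. The area formula for Lipschitz maps [20] gives $\int\phi(\zeta)J_\pm=\int\phi\,n_\pm$ for $\phi\ge0$. It also shows that the points where $J$ is zero or undefined have an image of measure zero. Hence $n_++n_-\ge1$ almost everywhere on $\mathcal R$.

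For $\phi\in C_c^\infty(\mathbb C\setminus\{0\})$, radial integration gives a primitive of the form $\phi\,d^2y$ that vanishes near $0$. Its pullback by $\zeta$ has compact support, so $\int\phi(\zeta)J=0$ by Stokes' theorem. Thus $n_+=n_-$ almost everywhere, and $n_+\ge1$ almost everywhere on $\mathcal R$. For $\phi\ge0$ we conclude that

$$
\int\phi\,dm\ge\frac1\pi\int\phi(\zeta)J_+\ge\frac1\pi\int_{\mathcal R}\phi .
$$

*Step 2: $u_m(y)=\log|y|^2$ for $y\notin\mathcal R$.* Put $G=\bar\zeta$, so that $\bar\partial G=\pi\rho$. The function $1-G/\bar y$ is continuous and nowhere zero on the Riemann sphere. It therefore has a continuous logarithm $L$ with $L(\infty)=0$, and $L$ is locally Lipschitz. Almost everywhere,

$$
\bar\partial\big[(G-\bar y)L-G\big]=\pi\rho L .
$$

The bracket is $O(|z|^{-2})$ at infinity, so $\int L\,d\mu=0$. Taking real parts proves the claim.

*Step 3.* We have $u_{m_0}(y)=|y|^2-1\ge\log|y|^2$ on $\mathbb D$, and $u_{m_0}(y)=\log|y|^2$ outside. Write

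$$
m_0-m=\sigma-\sigma',\qquad \sigma=\mathbf 1_{\mathbb D\setminus\mathcal R}/\pi,\qquad \sigma'=m-\mathbf 1_{\mathcal R}/\pi .
$$

By Step 1, $\sigma'\ge0$. By Step 2, $u_\sigma\ge u_{\sigma'}$ on $\mathbb D\setminus\mathcal R$. The domination principle gives $u_{m_0}-u_m\ge0$ everywhere.

This difference vanishes for $|y|>1$, and equals $|y|^2-1-\log|y|^2$ for $a<|y|<1$. For smooth $h$, Eq. (S7) now follows from

$$
4\pi\int h\,d(m_0-m)=\int(u_{m_0}-u_m)\,\nabla^2h .
$$

For general $h$, mollify. The last integral in (S7) is over an open set and has a continuous nonnegative integrand, so it is lower semicontinuous under this limit. ∎

### B. The extremal test function

**Lemma 8.** *For $0<\ell<2$ there is a continuous subharmonic function $h_\ell:\mathbb D\to[0,1]$ such that*

$$
\frac1\pi\int_{\mathbb D}h_\ell=r(\ell),\qquad \int_\gamma h_\ell\,dx\ge(|\gamma|-\ell)_+ \tag{S8}
$$

*for every horizontal segment $\gamma\subset\mathbb D$ of length $|\gamma|$. It is not harmonic on any annulus $a<|z|<1$.*

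*Proof.* Write $z=x+iy$ and $q(y)=\sqrt{1-y^2}-\ell/2$. Let $\Omega$ be the part of $\mathbb D$ where $q>0$. Its boundary consists of a left arc, a right arc and two horizontal sides of length $\ell$.

Let $P$ solve the Dirichlet problem in $\Omega$ with boundary values $q$ on the right arc, $-q$ on the left arc and $0$ on the sides. Then $x-P$ equals $\ell/2$ on the right arc and $-\ell/2$ on the left arc. The function $q$ is concave, hence superharmonic. The maximum principle gives

$$
|P|\le q,\qquad |x-P|\le\ell/2\qquad\text{in }\Omega. \tag{S9}
$$

For $d>0$, consider the harmonic function $P(z+d)-P(z)$ on $\Omega\cap(\Omega-d)$. At a boundary point, either $z$ and $z+d$ both lie on a horizontal side, or $z+d$ lies on the right arc, or $z$ lies on the left arc. In each case (S9) puts its value in $[0,d]$. Hence $0\le\partial_xP\le1$ in $\Omega$.

Set $h_\ell=\partial_xP$ in $\Omega$ and $h_\ell=0$ on the rest of $\mathbb D$. By Schwarz reflection, $h_\ell$ is continuous across the horizontal sides. It is nonnegative, and harmonic wherever it is positive, so it is subharmonic.

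The integral of $h_\ell$ over the full chord at height $y$ is $2q(y)_+$. Integrating over $y$ gives the first part of (S8). The nonnegative function $1-h_\ell$ has integral at most $\ell$ over each chord, and hence over $\gamma$. This gives the second part.

Finally, $h_\ell$ vanishes on an open part of each annulus. If it were harmonic there, it would vanish on the whole annulus, and then on $\mathbb D$ by the maximum principle. This contradicts $r(\ell)>0$. ∎

### C. Proof of Proposition 6

After rotations we may assume that $w_n>0$.

*Step 1: finitely many clusters.* Let $n$ be large and $z\in E_n$. Then $|\zeta_n(z)-\zeta_n(z-w_n)|\ge\ell/2$, so $|\zeta_n|\ge\ell/4$ at one of these two points. Mass farther than $8/\ell$ from that point contributes at most $\ell/8$ to the field. By Lemma 3,

$$
\mu_n(B(z,L))\ge\ell^2/64,\qquad L=3+8/\ell .
$$

A maximal $2L$-separated subset of $E_n$ therefore has at most $64/\ell^2$ points. This proves (i).

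Pass to a subsequence along which each distance between these points is bounded or tends to infinity. We obtain centres $p_n^1,\dots,p_n^k$ with diverging mutual distances, and a fixed $L'$, such that $E_n\subset\bigcup_iB(p_n^i,L')$.

Along a further subsequence, $\zeta_n(p_n^i+\cdot)$ converges locally uniformly to a Lipschitz field $\zeta^i$. The translated densities converge weak-$*$ in $L^\infty$ to $\rho^i=\mathrm{div}\,\zeta^i/(2\pi)$. The field $\beta^i=z-\zeta^i$ is the gradient of a convex function. Put

$$
E^i_\delta=\{z:\ |\beta^i(z)-\beta^i(z-\ell)|\le\delta\}.
$$

For each $\delta>0$, the set $(E_n-p_n^i)\cap B(0,L')$ is eventually contained in $E^i_\delta\cap B(0,L')$. Letting $n\to\infty$ and then $\delta\to0$ gives

$$
\limsup_n\mu_n(E_n)\le\sum_i\int_{E^i_0}\rho^i . \tag{S10}
$$

*Step 2: the density is constant along level intervals.* Fix $i$. The level sets of the gradient of a convex function are convex. So on each horizontal line the level sets of $\beta^i$ are intervals, and countably many of them have positive length.

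The derivative of a Lipschitz function vanishes almost everywhere on its zero set [20]. Apply this to $\beta^i(z+d)-\beta^i(z)$ for real $d$. It gives $\rho^i(z+d)=\rho^i(z)$ for almost every $z$ at which $\beta^i(z+d)=\beta^i(z)$. By Fubini's theorem, on almost every horizontal line, $\rho^i$ is almost everywhere constant on each level interval.

On such an interval $\gamma$, the map $\zeta^i$ is a translation, and $E^i_0\cap\gamma$ has length $(|\gamma|-\ell)_+$. These intervals cover $E^i_0$.

Now let $h\ge0$ be continuous on a closed disc containing the ranges of all the $\zeta_n$. Suppose that $h$ satisfies the segment inequality in (S8) on that disc. Integrating interval by interval, and then over the lines, gives

$$
\int_{E^i_0}\rho^i\le\int h(\zeta^i)\,\rho^i .
$$

The clusters separate and $h\ge0$, so (S10) yields

$$
\limsup_n\mu_n(E_n)\le\liminf_n\int h(\zeta_n)\,d\mu_n \tag{S11}
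$$

along our subsequence.

*Step 3: conclusion.* For $\lambda>1$, take $h(y)=h_{\ell/\lambda}(y/\lambda)$. It is subharmonic near $\overline{\mathbb D}$ and satisfies the segment inequality with parameter $\ell$. By Lemma 7, the right side of (S11) is at most $\lambda^2r(\ell/\lambda)$. Let $\lambda\downarrow1$. The argument applies to every subsequence of the original sequence, so (ii) follows.

Suppose that $\ell<2$ and that $|\zeta_n|\le a<1$ along a subsequence. Then (S11) applies to $h_\ell$ itself. Apply (S7) to $h_\ell(\cdot/\lambda)$ and let $\lambda\downarrow1$, again using lower semicontinuity. We get

$$
\int h_\ell(\zeta_n)\,d\mu_n\le r(\ell)-\frac1{4\pi}\int_{a<|y|<1}\big(|y|^2-1-\log|y|^2\big)\nabla^2h_\ell(dy).
$$

The last integral is independent of $n$, and it is strictly positive by Lemma 8. This proves (iii). ∎

## IV. Proofs of the theorems

For fixed $D$, $T$ and $\mathbf B$, the spectrum of $\mathbf H+\mathbf B$ is continuous in $\tau$, and $|Z|\le D$. So Eqs. (4) and (5) at $\tau=1$ follow from the case $\tau<1$.

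In Theorem 3, a value $\tau=1$ may likewise be replaced by $\tau<1$, chosen so close to $1$ that the hypotheses persist and the spectral measure changes by $o(1)$ in probability. We may thus use Sec. I throughout.

### A. Lower envelope: Theorem 1

Let $\tilde\psi=\psi\prod_j\mathbf 1_{S_j}(z_j)$, so that $\|\psi-\tilde\psi\|=\sqrt p$. Let $c=\langle\psi,O\psi\rangle$. Consider the disjoint regions

$$
\mathcal A_j=\{z_j\notin S_j,\ \ z_l\in S_l\text{ for all }l\ne j\}.
$$

On $\mathcal A_j$, the functions $\tilde\psi$ and $M_l\tilde\psi$ with $l\ne j$ vanish. Therefore

$$
\|(O-c)\tilde\psi\|^2\ge\sum_j\int_{\mathcal A_j}|\tilde\psi(z+we_j)|^2\ge D(1-p)-\sum_j\mathbb P_{b,0}(z_j\in S_j,\ z_j-w\in S_j).
$$

Also $\|(O-c)(\psi-\tilde\psi)\|\le2D\sqrt p$. The triangle inequality gives

$$
1-V\le\frac1D\sum_j\mathbb P_{b,0}(z_j\in S_j,\ z_j-w\in S_j)+5\sqrt{Dp}. \tag{S12}
$$

We claim that

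$$
\sup_{b,\tau,T}\,\big(1-V-r(\ell)\big)_+\longrightarrow0\qquad(D\to\infty). \tag{S13}
$$

It suffices to consider sequences of parameters along which $\ell\to\ell_0\in[0,\infty]$. If $\ell_0=0$, use $V\ge0$. If $\ell_0>2$, the probabilities in (S12) eventually vanish, because $\mathrm{diam}\,S_j\le2+2D^{-1/8}$ by (S5).

Let $0<\ell_0\le2$, and put $\delta=\sqrt8\,D^{-1/8}$. By (S5), if $z$ and $z-w$ both lie in $S_j$, then $z\in E_\delta(w)$. Define

$$
f(z)=\min\Big\{1,\ \Big(3-\frac{|\beta(z)-\beta(z-w)|}{\delta}\Big)_+\Big\}.
$$

For large $D$, this function equals $1$ within distance $1/D$ of $E_\delta(w)$. It is $4/\delta$-Lipschitz and is supported in $E_{3\delta}(w)$. By Proposition 6(i), $\|\nabla f\|_2=O(D^{1/8})$. Equations (S12) and (S6) now give

$$
1-V\le\mathbb E_{b,0}\int f\,d\nu+o(1)\le\mu\big(E_{3\delta}(w)\big)+o(1). \tag{S14}
$$

Proposition 6(ii) completes the proof of (S13). Combining (S4), (S13) and $V\ge0$ proves Eq. (4).

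For the converse, the exact scaling relation of Ref. [6] states that

$$
1-K_{\mathbf 0}(T)=e^{-\kappa}\big[1-K^{\rm GUE}(D\ell)\big].
$$

The Brézin–Hikami identity [2,3] states that $K^{\rm GUE}(t)$ is the expected fraction of eigenvalues in $[0,t^2/D]$ for the $D\times D$ Laguerre unitary ensemble with weight $e^{-x}$. By the Marchenko–Pastur law,

$$
K^{\rm GUE}(D\ell)\to\frac1\pi\int_0^{\min(\ell,2)}\sqrt{4-y^2}\,dy=1-r(\ell).
$$

The convergence is uniform in $\ell$, because these are distribution functions with a continuous limit. Enlarging $\varepsilon_D$ finishes the proof. ∎

### B. Heisenberg time: Theorem 2

If $\ell>2+2D^{-1/8}$, then $S_j$ and $S_j-w$ are disjoint. So $M_j\tilde\psi$ vanishes outside $\mathcal A_j$, and these $D$ vectors are orthogonal. It follows that $|\langle M_l\psi,M_j\psi\rangle|\le2\sqrt p$ for $j\ne l$. By (S3) and Lemma 5, for large $D$,

$$
\big|D^{-1}\mathbb E_{b,\tau}|Z|^2-1\big|\le2D\sqrt p\le e^{-\sqrt D}.
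$$

Averaging over $b$ proves Eq. (5). ∎

### C. Case of equality: Theorem 3

Since $|T|\ge D\ell$ and $\kappa$ is bounded, $1-\tau=O(1/D)$. The hypothesis, Theorem 1 and (S4) give $\liminf\mathbb E(1-V)\ge r(\ell_0)$. In view of the uniform bound (S13), $1-V\to r(\ell_0)$ in probability under the mixing law. It therefore suffices to prove the conclusion under $\mathbb P_{b,\tau}$, for any deterministic sequence of $b$ along which $1-V\to r(\ell_0)$.

For such a sequence, (S14) and Proposition 6 imply $\sup|\zeta|\to1$. By Lemma 3, after a common translation of the $b_j$, the density of $\mu$ converges in $L^1$ to $\mathbf 1_{\mathbb D}/\pi$.

Apply Lemma 3 to the positive and negative parts of $\rho-\mathbf 1_{\mathbb D}/\pi$. This shows that $\beta\to0$ uniformly on $\mathbb D$. By (S5), $\beta=b_j$ on $\mathrm{supp}\,\mu_j$, so $D^{-1}\sum_j\delta_{b_j}\to\delta_0$. Together with (S6), it follows that under $\mathbb P_{b,0}$ the empirical measure of the points $z_j-b_j$ converges in probability to the uniform law on $\mathbb D$.

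For fixed $q\in\mathbb C$, put

$$
Y(q)=\frac1D\sum_je^{i\,\mathrm{Re}[\bar q(z_j-b_j)]}.
$$

By Lemma 2, the mean and the mean square modulus of $Y(q)$ under $\mathbb P_{b,\tau}$ differ by $O(1/D)$ from those of $Y(q+\tau\bar q)$ under $\mathbb P_{b,0}$. Since $\tau\to1$, we conclude that

$$
Y(q)\to\frac1\pi\int_{\mathbb D}e^{2i\,\mathrm{Re}\,q\,\mathrm{Re}\,z}\,d^2z
$$

in mean square under $\mathbb P_{b,\tau}$. The limit is the characteristic function of the semicircle law on $[-2,2]$. Hence the empirical measure of the $z_j-b_j$ converges weakly in probability to that law. Because $D^{-1}\sum_j\delta_{b_j}\to\delta_0$, the same holds for the $z_j$. ∎
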